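\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\up}{\mathsf{up}}
\newcommand{\dn}{\mathsf{down}}
\newcommand{\rd}{\mathsf{read}}
\newcommand{\wt}{\mathsf{write}}
\newcommand{\fw}{\mathit{wr}}
\newcommand{\fs}{\mathit{st}}
\newcommand{\fu}{\mathit{un}}
\newcommand{\kW}{\mathsf{W}}
\newcommand{\kS}{\mathsf{S}}
\newcommand{\kB}{\mathsf{B}}
\newcommand{\Ep}{\mathit{Ep}}
\newcommand{\HAck}{\mathbf{F}_{\omega^\omega}}
\newcommand{\bg}{{\triangleright}}
\newcommand{\en}{{\triangleleft}}
\newcommand{\mk}{{\dashv}}

\title{Reading the Upper Stack: Bounded-Epoch Reachability is Hyper-Ackermann-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reading the Upper Stack}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Pushdown systems with an upper stack (UPDSs) record the data that pop instructions leave in memory, but cannot read it. We let them move the stack pointer over this data and read it. As the resulting model is Turing powerful, we divide its runs into \emph{epochs}: within an epoch, each cell is either never written, or is written after each allocation before being read. An epoch may contain any number of pushes, pops and reads of old data, and every run of a UPDS is a single epoch. We prove that reachability between regular sets of configurations within $k$ epochs is decidable, and complete for the hyper-Ackermannian class $\HAck$ for every $k\geq1$. The upper bound covers all existential positive queries built from epochs and automatic relations. Among subword-closed restrictions on the history of each cell that permit ordinary stack use, we show that epochs are the largest one with decidable reachability. Finally, we decide information-leak queries and LTL properties over runs with $k$ epochs, as well as whether $k$ epochs cover all the finite runs of a program.

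\keywords{pushdown systems, reachability analysis, stack pointer, uninitialized memory, lossy channel systems}
\end{abstract}

\section{Introduction}

The call stack of a machine program is an array together with a stack pointer. A pop moves the pointer and erases nothing. An allocation, such as the one that reserves room for local variables, moves it the other way and initializes nothing. In the following example the stack grows to the right and the pointer is underlined:
\[
a\,b\,\underline{c}\ \xrightarrow{\text{pop twice}}\ \underline{a}\,b\,c\ \xrightarrow{\text{allocate}}\ a\,\underline{b}\,c\ \xrightarrow{\text{push }d}\ a\,b\,\underline{d}.
\]
The discarded value $b$ is back on the stack. This is how an uninitialized variable reveals a secret, and how obfuscated code passes data unnoticed by a pushdown model.

Pommellet, Diaz and Touili \cite{PDT} introduced \emph{pushdown systems with an upper stack} (UPDSs) to analyse such programs. The upper stack holds the popped symbols until pushes overwrite them. They showed that $pre^*$ and $post^*$ do not preserve regularity and that reachability of a single configuration is decidable. For regular targets they gave an under-approximation and an over-approximation.

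Their motivating instructions are \textsf{mov eax, [sp - 4]}, which reads the upper stack, and \textsf{mov sp, sp - 12}, which turns a part of it into live stack. A UPDS can execute neither: its upper stack is write-only, so the analysis ends where the program starts to use the old data. Adding these instructions without restriction gives a Turing machine. We ask how freely a program can use its upper stack while remaining open to exact analysis.

Call a read \emph{stale} if the cell has been allocated and not written since. An \emph{epoch} is a part of a run in which no cell is both written and read stale; only allocations made within that part count. The height of the stack, the number of alternations between pushes and pops, and the number of stale reads in an epoch are all unbounded. Our results are the following:
\begin{itemize}
\item reachability between regular sets within $k$ epochs is decidable, and so is every existential positive query over epochs and automatic relations (Theorem~\ref{th:upper});
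\item this reachability problem is $\HAck$-complete for every $k\geq1$ (Theorem~\ref{th:complete}), and so is a question about plain UPDSs: can the system pop its stack and end with the memory contents it started with (Theorem~\ref{th:fix})?
\item among the subword-closed restrictions on the history of each cell that permit ordinary stack use, exactly two make reachability decidable: having no stale read, and being an epoch (Theorem~\ref{th:dicho});
\item one can decide whether all finite runs from a regular set have at most $k$ epochs (Theorem~\ref{th:bound}), and check LTL properties of infinite runs with $k$ epochs (Theorem~\ref{th:ltl}).
\end{itemize}

The upper and lower bounds have a common cause. During an epoch, a completed procedure call leaves no trace in memory if it is later repeated at the same height. Hence the unbounded sequence of calls made at a given height can be stored in a lossy channel. Conversely, overwriting the upper stack simulates the loss of messages.

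\smallskip\noindent{\bf Paper outline.}
Section~\ref{sec:model} defines the model. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:dicho} the classification. Section~\ref{sec:app} gives applications to program analysis. Section~\ref{sec:rel} discusses related work and Section~\ref{sec:conc} concludes.

\section{Pushdown systems with a readable upper stack}\label{sec:model}

\begin{definition}
A \emph{pushdown system with a readable upper stack} (RUPDS) is a triple $\mathcal R=(P,\Gamma,\Delta)$, where $P$ is a finite set of control states, $\Gamma$ is a finite alphabet containing a blank $\square$, and $\Delta$ is a set of rules $(p,o,q)$ with $p,q\in P$ and $o\in\{\up,\dn\}\cup\{\rd\,a,\ \wt\,a\mid a\in\Gamma\}$.
\end{definition}

A \emph{configuration} is a triple $(p,h,m)$ of a state, a stack pointer $h\in\mathbb N$, and a memory $m:\mathbb N\to\Gamma$ that is blank almost everywhere. The cells $x\leq h$ are \emph{allocated} and form the lower stack. The other cells form the upper stack.

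A rule $(p,o,q)$ changes the state from $p$ to $q$ and performs $o$. The operation $\up$ increments $h$, and $\dn$ decrements $h$ provided $h>0$; neither changes $m$. The operation $\wt\,a$ sets $m(h)$ to $a$, and $\rd\,a$ is enabled only if $m(h)=a$. Runs are finite, and possibly empty, except in Section~\ref{sec:ltl}.

A UPDS \cite{PDT} has configurations $\langle p,w_u,w_l\rangle$ made of a state, an upper stack and a lower stack. We identify such a configuration with $(p,|w_l|,\bot\,w_l^R\,w_u^R\,\square^\omega)$, where $\bot,\square$ are new symbols and $w^R$ is the reversal of $w$. The rules of a UPDS are then the following sequences of operations, with new intermediate states:
\begin{description}
\item[Switch rules:] $(p,a)\to(q,b)$ is $\rd\,a;\ \wt\,b$.
\item[Pop rules:] $(p,a)\to(q,\varepsilon)$ is $\rd\,a;\ \dn$.
\item[Push rules:] $(p,a)\to(q,bc)$ is $\rd\,a;\ \wt\,c;\ \up;\ \wt\,b$.
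\end{description}

\subsection{Epochs}

A \emph{lifetime} of a cell $x$ in a run $\pi$ is a maximal interval of consecutive configurations of $\pi$ in which $x$ is allocated. It is \emph{inherited} if it contains the first configuration of $\pi$. Its \emph{accesses} are the reads and writes performed during this interval with $h=x$. A read is \emph{stale in $\pi$} if its lifetime is not inherited and has no earlier write among its accesses.

\begin{definition}
A run $\pi$ is an \emph{epoch} if no cell is both written in $\pi$ and read stale in $\pi$. A run is a \emph{$k$-epoch run} if it is a concatenation of at most $k$ epochs.
\end{definition}

We write $c\Rightarrow d$ if some run leads from $c$ to $d$, and $c\Rightarrow_k d$ if some $k$-epoch run does. A run without writes is an epoch. So is every run of a UPDS, because each $\up$ is followed by a write. A read that is stale in a factor of $\pi$ is stale in $\pi$, so factors of epochs are epochs.

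The \emph{footprint} of a run is the map $\tau$ that gives each cell $x$ a subset of $\{\fw,\fs,\fu\}$, containing
\begin{itemize}
\item $\fw$ if $x$ is written;
\item $\fs$ if $x$ is read stale;
\item $\fu$ if $x$ has a lifetime, and its last one is not inherited and has no write access.
\end{itemize}
We write $\Ep(c,d,\tau)$ if an epoch with footprint $\tau$ leads from $c$ to $d$.

\subsection{Regular sets and queries}

We view a configuration $c=(p,h,m)$ as an infinite word, with $c(h)=(m(h),p)$ and $c(x)=(m(x),-)$ for $x\neq h$. Footprints are infinite words too. The letters $(\square,-)$ and $\emptyset$, and tuples of such letters, are called blank and written $0$.

A relation between configurations and footprints is \emph{automatic} if there is a finite automaton such that the tuples in the relation, read in parallel, are the words $w0^\omega$ with $w$ accepted. We may assume that $w0$ is accepted whenever $w$ is. A \emph{regular} set of configurations is a unary automatic relation. For UPDSs this is the notion of \cite{PDT}, up to reversal and a local recoding.

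A \emph{query} is a sentence built with $\exists$, $\wedge$ and $\vee$ from atoms $\Ep(c,d,\tau)$ and automatic relations given by automata. The \emph{$k$-epoch reachability problem} asks, given a RUPDS and regular sets $\mathcal C,\mathcal D$, whether $c\Rightarrow_k d$ for some $c\in\mathcal C$ and $d\in\mathcal D$. It is the existential closure of
\[
c_0\in\mathcal C\ \wedge\ \Ep(c_0,c_1,\tau_1)\wedge\dots\wedge \Ep(c_{k-1},c_k,\tau_k)\ \wedge\ c_k\in\mathcal D .
\]

\subsection{Channel systems}

A \emph{channel system} $\mathcal S=(Q,M,T,q_0,q_f)$ is a finite automaton with one FIFO channel over the message alphabet $M$. A transition $(q,!a,q')\in T$ appends $a$ to the channel, and a transition $(q,?a,q')\in T$ removes $a$ from its front. Internal moves can be eliminated, so we use them freely in constructions. In the \emph{lossy} semantics, any message may disappear from the channel at any time. A run is \emph{accepting} if it goes from $q_0$ to $q_f$ and starts and ends with an empty channel.

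The class $\HAck$ consists of the problems decidable in time $F_{\omega^\omega}(g(n))$ for some multiply-recursive function $g$, where $(F_\alpha)$ is the fast-growing hierarchy \cite{Schmitz}. It is closed under elementary reductions, and its complete problems are not multiply recursive. We use the following known results.

\begin{theorem}\label{th:lcs}
The existence of an accepting run of a channel system is undecidable without losses \cite{BZ}. In the lossy semantics it is decidable \cite{AJ} and $\HAck$-complete \cite{CS08,Schmitz}.
\end{theorem}

\section{Bounded-epoch reachability is decidable}\label{sec:upper}

We scan an epoch cell by cell from the bottom of the memory. What must be passed from one cell to the next is a crossing sequence in the sense of Hennie \cite{Hennie}. Its length is unbounded, but we show that most of its letters may safely be lost.

\subsection{Describing an epoch cell by cell}

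Let $\bg,\en$ be new symbols and $\Theta=(P\cup\{\bg\})\times(P\cup\{\en\})$. Each lifetime has a \emph{type} $(e,f)\in\Theta$. Here $e=\bg$ if the lifetime is inherited, and otherwise $e$ is the state of its first configuration. Likewise $f=\en$ if the lifetime contains the last configuration of the run, and otherwise $f$ is the state of its own last configuration.

A \emph{crossing word} is a word over $\Theta$ in which $\bg$ can occur only in the first letter and $\en$ only in the last. The types of the successive lifetimes of a cell form a crossing word.

To describe what happens at a cell during one lifetime, we use a finite graph $G$ with vertices $P\cup\{\bg,\en\}$ and the following edges:
\begin{description}
\item[Accesses:] $p\xrightarrow{o}q$ for each rule $(p,o,q)$ in which $o$ is a read or a write.
\item[Endpoints:] $\bg\xrightarrow{\mathsf{start}\,p}p$ and $p\xrightarrow{\mathsf{stop}\,p}\en$ for each $p\in P$.
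\item[Calls:] $e\xrightarrow{(e',f')}f$ whenever two conditions hold: $e=e'=\bg$ or $(e,\up,e')\in\Delta$; and $f=f'=\en$ or $(f',\dn,f)\in\Delta$.
\end{description}
A call stands for a lifetime of the next cell. No edge enters $\bg$ and none leaves $\en$. A \emph{script} of type $(e,f)\in\Theta$ is a possibly empty path from $e$ to $f$ in $G$. It is \emph{inherited} if $e=\bg$. Stale reads and the flags $\fw,\fs,\fu$ are defined for a sequence of scripts exactly as for the sequence of lifetimes of a cell.

\begin{definition}\label{def:step}
Let $u=\theta_1\cdots\theta_n$ be a crossing word, $n\geq0$. Let $\lambda=((a,p),(b,q),t)$, where $a,b\in\Gamma$, $p,q\in P\cup\{-\}$ and $t\subseteq\{\fw,\fs,\fu\}$. We write $u\xrightarrow{\lambda}v$ if there are scripts $\sigma_1,\dots,\sigma_n$ of types $\theta_1,\dots,\theta_n$ such that:
\begin{enumerate}
\item $v$ is the sequence of the labels of their calls;
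\item they contain the edge $\mathsf{start}\,p$ if $p\in P$, and no start edge otherwise; they contain the edge $\mathsf{stop}\,q$ if $q\in P$, and no stop edge otherwise;
\item their accesses, performed in order on a cell that initially holds $a$, are all enabled and leave $b$ in the cell;
\item their set of flags is $t$, and $\{\fw,\fs\}\not\subseteq t$.
\end{enumerate}
\end{definition}

A start edge, or a call whose label contains $\bg$, can only be the first edge of $\sigma_1$. The symmetric statement holds for stop edges and $\en$. In particular, $v$ is a crossing word.

\begin{lemma}\label{lm:glue}
$\Ep(c,d,\tau)$ holds if and only if, for some $N$ such that $c,d,\tau$ are blank from position $N$ on, there is a sequence
\[
(\bg,\en)=u_0\xrightarrow{\lambda_0}u_1\xrightarrow{\lambda_1}\cdots\xrightarrow{\lambda_{N-1}}u_N=\varepsilon,
\qquad \lambda_x=(c(x),d(x),\tau(x)).
\]
In that case there is such a sequence for every sufficiently large $N$.
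\end{lemma}

\begin{proof}
Given an epoch, let $u_x$ list the types of the lifetimes of cell $x$. Turn each lifetime of $x$ into a script: keep its accesses, and replace each lifetime of $x+1$ inside it, with the steps that open and close it, by a call. Add a start edge if the run begins in this lifetime with $h=x$, and a stop edge if it ends in it with $h=x$. These scripts witness $u_x\xrightarrow{\lambda_x}u_{x+1}$. Cell $0$ is always allocated, so $u_0=(\bg,\en)$, and $u_x=\varepsilon$ for all large $x$.

Conversely, take such a sequence and scripts witnessing its steps. Arrange them in a finite ordered tree. The scripts of step $x$ have depth $x$, and the $i$-th call at depth $x$ leads to the $i$-th script at depth $x+1$. By Condition~1, the label of the call is the type of that script.

Expand the root recursively. Replace each call $e\xrightarrow{(e',f')}f$ by the rule $(e,\up,e')$, the expansion of the child script, and the rule $(f',\dn,f)$. Omit the first rule if $e=\bg$ and the last if $f=\en$. By induction from the leaves, a script of type $(e,f)$ expands to a path from $e$ to $f$ made of rules and endpoint edges. The root thus expands to a start edge, a sequence of consecutive rules of $\Delta$, and a stop edge.

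Let the stack pointer begin at the depth of the start edge. Every access or endpoint edge of depth $x$ is then met with $h=x$. By Condition~2, the initial and final states and pointers are those of $c$ and $d$. The accesses to cell $x$ are those of the scripts of depth $x$, in order, so by Condition~3 the rules form a run from $c$ to $d$. The lifetimes of $x$ in this run correspond to the scripts of depth $x$, and inherited lifetimes to inherited scripts. By Condition~4, the run is an epoch with footprint $\tau$. \qed
\end{proof}

\subsection{Lifetimes can be duplicated}

For crossing words $u$ and $u'$, let $u\preceq u'$ if $u$ is obtained from $u'$ by deleting some positions, none of which is the last occurrence of its letter in $u'$. This is a partial order, and $\varepsilon\preceq u'$ only if $u'=\varepsilon$. The next lemma is where the restriction to epochs matters.

\begin{lemma}\label{lm:copy}
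If $u\preceq u'$ and $u\xrightarrow{\lambda}v$, then $u'\xrightarrow{\lambda}v'$ for some $v'\succeq v$.
\end{lemma}

\begin{proof}
Subwords of crossing words are crossing words, so it suffices to treat one deleted position:
\[
u=\theta_1\cdots\theta_n,\qquad u'=\theta_1\cdots\theta_{i-1}\,\theta_j\,\theta_i\cdots\theta_n,\qquad i\leq j\leq n .
\]
Let $\lambda=((a,p),(b,q),t)$ and let $\sigma_1,\dots,\sigma_n$ witness $u\xrightarrow{\lambda}v$. Insert a copy of $\sigma_j$ just before $\sigma_i$, and let $v'$ be the new sequence of call labels. Each inserted label occurs again later, in the original $\sigma_j$. Hence $v\preceq v'$.

The letter $\theta_j$ occurs twice in the crossing word $u'$, so it belongs to $P\times P$. Thus $\sigma_j$ has no endpoint edge, and Condition~2 still holds. So does Condition~4, because the set of scripts and the last script are unchanged.

For Condition~3, suppose first that $\fw\notin t$. Then $a=b$ and every access is $\rd\,a$, including those of the copy.

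Suppose now that $\fw\in t$, so that $\fs\notin t$. The scripts $\sigma_1,\dots,\sigma_{i-1}$ execute as before. None of $\sigma_i,\dots,\sigma_n$ is inherited, since none of them comes first in $u'$. Each of them therefore has either no access or a write as its first access. Its accesses were enabled from some cell value, so they are enabled from every value. The same holds for the copy. Finally, the last write is unchanged, because the copy precedes its original. The final value is still $b$. \qed
\end{proof}

\subsection{A reduction to lossy channel systems}

Consider a conjunction $\varphi$ of automatic relations and of $r$ atoms $\Ep(\cdot,\cdot,\cdot)$. Let $\Lambda$ be the alphabet of tuples with one letter for each variable. A product construction gives an automaton $\mathcal A$ over $\Lambda$ that checks all the automatic atoms, and checks that each configuration variable has exactly one position carrying a state.

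We define an infinite transition system $\mathcal T$. Its states are tuples $(s,u^1,\dots,u^r)$ of a state of $\mathcal A$ and $r$ crossing words. There is a step to $(s',v^1,\dots,v^r)$ if, for some $\lambda\in\Lambda$, $\mathcal A$ moves from $s$ to $s'$ on $\lambda$ and $u^i\xrightarrow{\lambda^i}v^i$ for all $i$. Here $\lambda^i$ consists of the components of $\lambda$ named by the $i$-th atom. A state is \emph{initial} if $s$ is initial and every $u^i$ is $(\bg,\en)$. It is \emph{final} if $s$ is accepting and every $u^i$ is empty.

Extend $\preceq$ to states componentwise, with equality on $s$. Let $\mathcal T_\downarrow$ be $\mathcal T$ with additional steps from each state to all the states below it.

\begin{lemma}\label{lm:lossy}
The conjunction $\varphi$ is satisfiable if and only if a final state is reachable from an initial state in $\mathcal T$, and this holds if and only if it holds in $\mathcal T_\downarrow$.
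\end{lemma}

\begin{proof}
The first equivalence is Lemma~\ref{lm:glue}, with one sufficiently large $N$ for all the atoms. By induction on paths and Lemma~\ref{lm:copy}, every state reachable in $\mathcal T_\downarrow$ is below a state reachable in $\mathcal T$. A final state is below no state but itself, which gives the second equivalence. \qed
\end{proof}

\begin{lemma}\label{lm:channel}
From $\varphi$ one can compute in exponential time a channel system that has an accepting lossy run if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Each relation $\xrightarrow{\lambda^i}$ is computed by a finite transducer of polynomial size. On reading $(e,f)$, the transducer follows a path from $e$ to $f$ in $G$ and outputs the labels of its calls. It remembers the current value of the cell, the endpoint edges seen, and the few bits needed to compute the flags.

Use a separate copy of $\Theta$ for each of the $r$ atoms. Let $\hat u$ be $u$ with the last occurrence of each letter underlined. We represent $(s,u^1,\dots,u^r)$ by the channel content $\hat u^1\cdots\hat u^r\$$, while the control stores $s$ and the set $A$ of letters of $u^1\cdots u^r$. The system first produces the representation of an initial state. It then works in rounds.
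\begin{enumerate}
\item It chooses $\lambda$ and a transition of $\mathcal A$ from $s$ on $\lambda$.
\item It runs the $r$ transducers in turn, receiving their inputs from the channel and sending their outputs to it. It checks that every letter of $A$ is received underlined. It guesses which output letters to underline, and checks that they are exactly the last occurrences. These checks only require storing sets of letters.
\item It receives $\$$, sends $\$$, and updates $s$ and $A$.
\end{enumerate}
Between rounds it may enter $q_f$ if $s$ is accepting and $A=\emptyset$, and then lose $\$$.

Every step of $\mathcal T$ is simulated by a round without losses. Conversely, if $\$$ is lost, no further round is completed. A completed round therefore receives a subword of $\hat u^1\cdots\hat u^r$ that contains all the underlined letters, followed by $\$$. This subword represents a state below $(s,u^1,\dots,u^r)$, so the round simulates two steps of $\mathcal T_\downarrow$. Lemma~\ref{lm:lossy} concludes the proof. \qed
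\end{proof}

Any query is equivalent to a disjunction of exponentially many existentially closed conjunctions. Taking the union of their channel systems and applying Theorem~\ref{th:lcs}, we obtain:

\begin{theorem}\label{th:upper}
Given a RUPDS and a query, it is decidable in $\HAck$ whether the query is true. In particular, $k$-epoch reachability is in $\HAck$, even when $k$ is part of the input.
\end{theorem}

\section{Bounded-epoch reachability is $\HAck$-hard}\label{sec:lower}

\subsection{The upper stack as a lossy channel}

The \emph{fixed-point problem} takes a UPDS, two states $p,q$, a set $M$ of stack symbols and a stack symbol $\mk$. It asks whether there is a word $w\in M^*$ such that
\[
\langle p,\varepsilon,w\mk\rangle\Rightarrow\langle q,w,\mk\rangle .
\]
These two configurations have the same memory contents.

Let $\mathcal S=(Q,M,T,q_0,q_f)$ be a channel system. We build a UPDS $\mathcal P_{\mathcal S}$ that follows $\mathcal S$ backwards. It pops the messages that $\mathcal S$ receives, and leaves on the upper stack the messages that $\mathcal S$ sends. Its alphabet is $M\cup\{\mk,\#\}$, where $\#$ is a filler. Its states are those of $Q$ and three new states $t_1,t_2,t_3$ for each $t\in T$.

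For each $t=(q,?a,q')$, it has the rules
\[
(\mathit{Receive})\qquad (q',a)\to(t_1,\#),\qquad (t_1,\#)\to(q,\varepsilon).
\]
For each $t=(q,!a,q')$ and $b\in M\cup\{\mk\}$, it has the rules
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
(\mathit{Lose}) & (q',b)\to(q,b), & \\
(\mathit{Climb}) & (q',b)\to(t_1,\#b), & (t_1,\#)\to(t_1,\#\#),\\
(\mathit{Drop}) & (t_1,\#)\to(t_2,a), & (t_2,a)\to(t_3,\varepsilon),\\
(\mathit{Return}) & (t_3,\#)\to(t_3,\varepsilon), & (t_3,b)\to(q,b).
\end{array}
\]
In this section we number the cells so that $\mk$ is in cell $0$. If $w=z_n\cdots z_1$, then cell $i$ initially holds $z_i$. The last three groups of rules perform an \emph{excursion} from the current top cell $j$, its \emph{base}, to some cell $i>j$, its \emph{target}. The excursion leaves $a$ in cell $i$ and $\#$ in the cells strictly between $j$ and $i$. It changes nothing else.

\begin{lemma}\label{lm:fix}
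$\mathcal S$ has an accepting lossy run if and only if $\langle q_f,\varepsilon,w\mk\rangle\Rightarrow\langle q_0,w,\mk\rangle$ in $\mathcal P_{\mathcal S}$ for some $w\in M^*$.
\end{lemma}

\begin{proof}
Suppose that an accepting lossy run receives $z_1,\dots,z_n$, in this order, and let $w=z_n\cdots z_1$. These messages were sent in the same order, and the sending of $z_i$ was preceded by some number $j_i<i$ of receptions. Simulate the transitions in reverse order. Use $(\mathit{Receive})$ for receptions and $(\mathit{Lose})$ for messages that are never received. For the sending of $z_i$, use an excursion with target $i$; this is possible because the top cell is then $j_i$. After this excursion only cells below $i$ are visited, so cell $i$ ends with $z_i$. No cell above $n$ is ever visited. The run thus ends in $\langle q_0,w,\mk\rangle$.

Conversely, take a run as in the statement, with $w=z_n\cdots z_1$. It is a sequence of $(\mathit{Receive})$ moves, $(\mathit{Lose})$ moves and excursions, and the bases of its excursions never increase. Each cell $i\in\{1,\dots,n\}$ is popped by a $(\mathit{Receive})$ move, which reads $z_i$ and writes $\#$. As the cell holds $z_i$ at the end, it is last written by a later excursion $E_i$, with target $i$ and message $z_i$.

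For $i<n$, the excursion $E_{i+1}$ precedes $E_i$. Otherwise its base would be below $i$, and it would write $\#$ in cell $i$ after $E_i$.

Read backwards, the run gives a path of $\mathcal S$ from $q_0$ to $q_f$. This path receives $z_1,\dots,z_n$ in order. It performs the sendings $E_1,\dots,E_n$ in order, and $E_i$ comes before the $i$-th reception. Losing every other message as soon as it is sent yields an accepting run. \qed
\end{proof}

The pairs of configurations in the fixed-point problem form an automatic relation, and all runs of a UPDS are epochs. Theorems~\ref{th:lcs} and~\ref{th:upper} therefore give:

\begin{theorem}\label{th:fix}
The fixed-point problem for UPDSs is $\HAck$-complete.
\end{theorem}

\subsection{From fixed points to reachability}\label{sec:blocks}

A RUPDS can keep a copy of $w$ in cells that it crosses without writing. For $i\geq1$, let \emph{block} $i$ consist of a \emph{copy} cell $3i-2$, a \emph{lock} cell $3i-1$ and a \emph{main} cell $3i$. Cell $0$ is also a main cell. The locks are only used in Section~\ref{sec:dicho}.

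The RUPDS $\mathcal R_{\mathcal S}$ starts from a configuration $c_0$ with blank memory and $h=0$. It writes $\mk$ in cell $0$. It then chooses letters $z_1,\dots,z_n\in M$ one at a time, writing $z_i$ in the copy and main cells of block $i$. Finally, it simulates $\mathcal P_{\mathcal S}$ from $q_f$ on the main cells, tripling every $\up$ and $\dn$. Only main cells are read, and a main cell is written immediately after each allocation. So no run from $c_0$ has a stale read.

Let $\mathcal D$ be the regular set of configurations with state $q_0$, with $h=0$, and with equal copy and main cells in every block. By Lemma~\ref{lm:fix}, $\mathcal D$ is reachable from $c_0$ if and only if $\mathcal S$ has an accepting lossy run.

The system can also be extended to test membership in $\mathcal D$ by itself. In state $q_0$ it reads $\mk$, then climbs through the blocks, checking that their copy and main cells agree. It enters a new state \textit{err} when both are blank. The test may stop there, because the nonblank copy cells and the nonblank main cells both form initial segments. The test writes nothing, so it is a second epoch. We have proved:

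\begin{theorem}\label{th:complete}
For every $k\geq1$, $k$-epoch reachability for RUPDSs is $\HAck$-complete. For $k\geq2$, hardness holds already for reaching a control state from blank memory, in systems all of whose runs from that configuration are $2$-epoch runs.
\end{theorem}

\section{Epochs are maximal}\label{sec:dicho}

An epoch is defined by a condition on each cell separately. We now classify such conditions. A lifetime has \emph{kind} $\kW$ if its accesses include a write and no stale read, kind $\kS$ if they include a stale read and no write, and kind $\kB$ if they include both. The \emph{history} of a cell in a run lists the kinds of its lifetimes, omitting lifetimes that have none.

\begin{definition}
A \emph{discipline} is a set $H\subseteq\{\kW,\kS,\kB\}^*$ that contains $\kW^*$ and is closed under deleting letters. An \emph{$H$-run} is a run in which the history of every cell belongs to $H$.
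\end{definition}

The first requirement permits ordinary stack use, and the second always permits doing less. The $\kW^*$-runs are the runs without stale reads. The $(\kW^*\cup\kS^*)$-runs are the epochs.

\begin{theorem}\label{th:dicho}
Fix a discipline $H$. Given a RUPDS and regular sets $\mathcal C,\mathcal D$, the existence of an $H$-run from $\mathcal C$ to $\mathcal D$ is $\HAck$-complete if $H=\kW^*$ or $H=\kW^*\cup\kS^*$, and undecidable otherwise.
\end{theorem}

\begin{proof}
For the two named disciplines, the upper bound follows from Theorem~\ref{th:upper}, as the absence of $\fs$ from a footprint is an automatic condition. The system $\mathcal R_{\mathcal S}$, without the final test, gives the lower bound.

Let $H$ be any other discipline. We first design a routine that an $H$-run can perform once on an initially blank lock cell, but not twice. A \emph{visit} to the lock starts in the copy cell below it, and consists of $\up$, some accesses, and $\dn$.
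\begin{enumerate}
\item If $\kB\in H$, the routine is one visit with accesses $\rd\,\square;\ \wt\,\#$. A second attempt is blocked at the read.
\item Otherwise, if $\kS\kW\in H$, it is a visit with $\rd\,\square$ followed by a visit with $\wt\,\#$. A second attempt is again blocked.
\item Otherwise, if $\kW\kS\in H$, it is a visit with $\wt\,\#$ followed by a visit with $\rd\,\#$. Two executions give a history with the subword $\kS\kW\notin H$.
\item Otherwise $H\subseteq\kW^*\cup\kS^*$, so $H=\kW^*\cup\{\kS,\dots,\kS^j\}$ for some $j\geq1$. The routine is $j$ visits with $\rd\,\square$. Two executions give the subword $\kS^{2j}\notin H$.
\end{enumerate}

Modify $\mathcal R_{\mathcal S}$ by removing $(\mathit{Lose})$ and performing the routine in the target block of each excursion. Precisely, between the operations $\rd\,\#$ and $\wt\,a$ of $(\mathit{Drop})$, go down twice, perform the routine, and go up twice. Copy and main cells still have histories in $\kW^*$. The $H$-runs from $c_0$ to the set $\mathcal D$ of Section~\ref{sec:blocks} thus correspond to the runs of Lemma~\ref{lm:fix} that avoid $(\mathit{Lose})$ and whose excursions have distinct targets.

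If $\mathcal S$ has an accepting run without losses, the first part of the proof of Lemma~\ref{lm:fix} produces such a run. Conversely, in such a run all targets lie in $\{1,\dots,n\}$, since the final upper stack has length $n$. Hence $E_1,\dots,E_n$ are the only excursions, and the accepting run of $\mathcal S$ built from them loses no message. Undecidability follows from Theorem~\ref{th:lcs}. \qed
\end{proof}

A bound on stale reads per cell cannot replace the bound on epochs, even as a promise about all runs. Indeed, with the first routine and the final test of Section~\ref{sec:blocks}, no run from $c_0$ reads any cell stale twice, yet reachability of \textit{err} is undecidable.

\section{Applications}\label{sec:app}

\subsection{Reading old data and moving the stack pointer}

Take a program modelled by a UPDS, with one cell per four bytes and finite-valued registers kept in the control state. With $k=1$, Theorem~\ref{th:upper} decides exactly the regular safety questions that are approximated in \cite{PDT}, including stack overflow.

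We can also follow the program after it uses its upper stack. The instruction \textsf{mov eax, [sp - 4]} becomes $\up;\ \rd\,a;\ \dn$, where $a$ is stored in the control state. The instruction \textsf{mov sp, sp - 12} becomes $\up;\up;\up$, and a shift by an unknown amount becomes a loop of $\up$ steps. Suppose a run executes at most $r$ such instructions, among any number of UPDS rules. Cut it after the $\up$ steps of each of these instructions. No piece has a stale read, so it is an $(r+1)$-epoch run. A loop that scans the memory without writing is itself one epoch, however many cells it reads.

\subsection{Detecting leaks through the stack}

A secret left on the stack leaks if it influences a later observation. This is a property of pairs of runs. Let $I$ relate initial configurations that differ only in secret data, for instance in their upper stacks. Let $O$ relate final configurations that an observer can tell apart, for instance by their states or lower stacks. These examples are automatic relations. For any automatic $I$ and $O$, and any $k$, Theorem~\ref{th:upper} decides
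\[
\exists c,c',d,d'.\quad I(c,c')\ \wedge\ c\Rightarrow_k d\ \wedge\ c'\Rightarrow_k d'\ \wedge\ O(d,d').
\]
For a deterministic program, this says that two $k$-epoch runs violate termination-insensitive noninterference.

\subsection{Checking the bound}

A bounded analysis that finds no error proves safety only if the bound covers every run. This too can be checked.

\begin{theorem}\label{th:bound}
Given a RUPDS, a regular set $\mathcal C$ and $k\geq1$, it is decidable whether every finite run from $\mathcal C$ is a $k$-epoch run.
\end{theorem}

\begin{proof}
A step \emph{breaks} an epoch $\pi$ if $\pi$ followed by this step is not an epoch. We claim that a run is not a $k$-epoch run if and only if it begins with $k$ epochs $\pi_1,\dots,\pi_k$, each broken by the step that follows it.

For one direction, repeatedly take the longest possible epoch. For the other, suppose that the run is also a concatenation $\rho_1\cdots\rho_k$ of epochs. Then $\rho_i$ ends no later than $\pi_i$, by induction on $i$. Indeed, $\rho_i$ starts no later than $\pi_i$, and it cannot contain both $\pi_i$ and the next step, because factors of epochs are epochs. For $i=k$ this is a contradiction.

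Let an epoch have footprint $\tau$ and end in $d=(p,h,m)$. An enabled rule breaks it exactly when the rule is a write and $\fs\in\tau(h)$, or it is a read and $\{\fu,\fw\}\subseteq\tau(h)$. For each rule $\delta=(p,o,q)$, add a new state $p_\delta$ with the single rule $(p_\delta,o,q)$. This lets us prescribe the first step of an epoch. Let $\mathit{Br}(d,\tau,c)$ hold if $d=(p,h,m)$ with $p\in P$, and $c=(p_\delta,h,m)$ for a rule $\delta$ that is enabled in $d$ and satisfies the above condition. This relation is automatic. By the claim, some run from $\mathcal C$ is not a $k$-epoch run if and only if
\[
c_1\in\mathcal C\ \wedge\ \bigwedge_{i=1}^k\bigl(\Ep(c_i,d_i,\tau_i)\wedge \mathit{Br}(d_i,\tau_i,c_{i+1})\bigr)
\]
is satisfiable. Theorem~\ref{th:upper} applies. \qed
\end{proof}

If some bound covers all runs from $\mathcal C$, we can find it by trying $k=1,2,\dots$ Unrestricted reachability of a regular set is therefore decidable under the sole promise that such a bound exists.

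\subsection{Checking linear-time properties}\label{sec:ltl}

The definition of an epoch applies unchanged to infinite runs. An infinite $k$-epoch run consists of at most $k-1$ finite epochs followed by an infinite one. The last epoch leaves no memory to a successor, so the usual summaries of pushdown analysis suffice for it.

\begin{lemma}\label{lm:inf}
For $F\subseteq P$, the set of configurations from which some infinite epoch visits $F$ infinitely often is effectively regular.
\end{lemma}

\begin{proof}
A run from $c=(p,h,m)$ is an epoch if and only if there is a set $Z\subseteq\mathbb N$ such that the cells in $Z$ are never written and the others are never read stale. For fixed $c$ and $Z$, these are the runs of a pushdown machine whose rules depend on the height. Its initial stack is $m(0)\cdots m(h)$. An $\up$ into cell $x$ pushes $m(x)$ if $x\in Z$, and an unreadable symbol otherwise. A $\dn$ discards the top symbol. Writes are forbidden at heights in $Z$.

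We describe its accepting runs in monadic second-order logic (MSO) over the word $c$ with parameter $Z$. Let $\mathit{Sum}(x)$ contain $(e,f,i)\in P\times P\times\{0,1\}$ if, after an $\up$ into cell $x$ and state $e$, the machine can reach state $f$ at height $x$ without going lower, and with a visit to $F$ if $i=1$. These sets are the least solution of monotone equations that compute $\mathit{Sum}(x)$ from $\mathit{Sum}(x+1)$, $m(x)$ and the membership of $x$ in $Z$. They are thus MSO-definable.

Use $\mathit{Sum}$ to contract each outermost finite, non-inherited lifetime, with its opening and closing steps, into one edge. What remains of a run first descends through inherited cells, and after its first $\up$ never descends again. It is a path in a graph whose vertices consist of a height, a state, a top symbol, and a bit telling whether the current lifetime is inherited. A $\dn$ edge is available only when this bit is set, and it uncovers the initial value of the cell below. Conversely, every infinite path from the initial vertex expands to a run.

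The edges of this graph, and those among them that visit $F$, are MSO-definable. An accepting path exists if and only if some set $V$ contains the initial vertex, and from each vertex of $V$ a nonempty finite path visiting $F$ leads to $V$. This is expressible in MSO, since a vertex is a position together with bounded information.

Quantify $Z$ existentially. By B\"uchi's theorem \cite{Buchi}, the resulting sentence effectively defines an $\omega$-regular language $L$. The finite words $w$ with $w0^\omega\in L$ form an effectively regular language. \qed
\end{proof}

Taking the product with a B\"uchi automaton that reads the control states does not affect lifetimes or epochs. In the product, it remains to ask whether the set of Lemma~\ref{lm:inf} is reachable within $k-1$ epochs. Hence:

\begin{theorem}\label{th:ltl}
Given a RUPDS, a regular set $\mathcal C$, $k\geq1$, and an LTL formula over control states, it is decidable whether all infinite $k$-epoch runs from $\mathcal C$ satisfy the formula.
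\end{theorem}

\section{Related work}\label{sec:rel}

The closest work is that of Pommellet, Diaz and Touili \cite{PDT}, to whom the upper stack and the motivating instructions are due. Their under-approximation bounds the number of alternations between pushes and pops. It rests on the bounded-phase analysis of multi-stack systems by La Torre, Madhusudan and Parlato \cite{LMP} and Seth \cite{Seth}, which extends context bounding \cite{QR}. One epoch contains the phase-bounded runs of a UPDS for all bounds at once. Madhusudan and Parlato \cite{MP} explain the decidability of context-bounded and phase-bounded reachability by bounded tree-width. These problems are elementary, so by Theorem~\ref{th:complete} bounded-epoch reachability has no elementary reduction to them.

Crossing sequences are a classical tool for one-tape Turing machines \cite{Hennie}. They yield decision procedures when their length is bounded; see Friesen et al.\ \cite{FIJM} for recent work on such machines. An epoch imposes no such bound.

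The \emph{checking-stack pushdown automata} of van Leeuwen \cite{vL,ESvL} move a pushdown in step with a head on a read-only tape. Interleaving the two stores simulates them in two epochs. These automata never inspect what the pushdown has discarded, whereas here it becomes the input of the next epoch. Ibarra and McQuillan \cite{IM} study other extensions of checking stacks.

The proof of Lemma~\ref{lm:copy} is akin to the copycat arguments of parameterized verification \cite{EGM}. Protecting finitely many channel symbols from loss, as in Lemma~\ref{lm:channel}, is a device used by Atig et al.\ \cite{ABBM} to relate store buffers to lossy channels. The fixed-point problem resembles the Post embedding problem of Chambart and Schnoebelen \cite{CS07}, with the subword relation arising from overwriting.

\section{Conclusion}\label{sec:conc}

Recursive programs that read and reuse their discarded stack can be analysed exactly over any given number of epochs. The reachability problem is equivalent, under elementary reductions, to reachability in lossy channel systems. The same construction handles existential properties of several runs and checks whether the bound is sufficient. Among the disciplines of Section~\ref{sec:dicho}, none larger than epochs is decidable.

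Our lower bounds use either allocation without writing or a relation between the initial and final memory. They do not apply to reachability between regular sets in a plain UPDS, or in a UPDS with a bounded number of reads of the upper stack and pointer shifts. For these special cases we prove decidability, and do not claim that the upper bound is optimal.

\end{document}
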